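# The Computational Price of Pooling Outcomes across Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the limited pooling bounds of Lee and Weidner on the average treatment effect can be tightened. Their bounds combine each outcome only with the treatments of other units in its covariate cell. Combining outcomes with each other can shrink the bounds to a point, and we determine what this costs. Fix the cell size and a small tolerance, and let outcomes lie on a grid of mesh $1/J$. A uniformly bounded family of bounds that matches every bound function of absolute value at most $C$ requires a linear or semidefinite program of size $J^{\Theta(C)}$, for large fixed $C$ as $J\to\infty$. The lower bound is unconditional. Each smaller program gains essentially nothing over limited pooling on some population where the effect is point-identified. Unless P = NP, the same holds for every polynomial-time bounding algorithm. Unless NP ⊆ BPP, a corresponding gap holds for honest confidence intervals. These are worst-case results, but hard populations occur arbitrarily close to every population with a nondegenerate identified set.

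## 1 Introduction

Unconfoundedness is most credible when one conditions on many covariates. The covariate cells are then small, and it is difficult to tell a cell in which treatment is rare from one in which it is impossible. Without an overlap assumption, the average treatment effect (ATE) is in general only partially identified.

Lee and Weidner (2026) show that very small cells are still informative. They improve on the bounds of Manski (1990) by weighting each outcome with a function of the other treatments in its cell. They prove local optimality within this class, observe that intersections of bounds (Chernozhukov, Lee and Rosen, 2013) can do better, and leave the construction of optimal bounds open. When overlap is assumed, minimax rates with many cells are known (Zeng et al., 2024; Tan and Syrgkanis, 2026), but those results do not address this question.

Our starting point is that limited pooling leaves one implication of the model unused: the outcomes within a cell are also independent and identically distributed. This implication can point-identify the ATE. We study how hard it is to exploit.

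We make two contributions, both for a fixed cell size $k\ge2$ and outcomes on a fine grid of mesh $1/J$. First, we find the size of the optimization problem that is needed. An explicit linear program with $J^{O(C)}$ constraints matches, to a fixed tolerance, all bound functions of absolute value at most $C$. We prove that no linear or semidefinite program over uniformly bounded functions can lower this exponent by more than a constant factor. Below that size, essentially the entire gain over limited pooling can be lost.

Second, we allow arbitrary algorithms. Near any population with a nondegenerate identified set, it is NP-hard to distinguish a point-identified ATE from an identified set essentially as wide as the original one. For example, take cells of two units with propensity scores $1/4$ and $3/4$. Unless P = NP, every polynomial-time bounding algorithm reports nearly the limited pooling interval $[-1/5,1/5]$ on some such populations whose identified set is $\{0\}$. We also prove a version for confidence intervals.

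The closest work on the complexity of causal bounds is Boushehrian et al. (2026). They show that exactly sharp instrumental variable bounds cannot be written with polynomially many linear expressions. With a binary instrument and treatment, however, those bounds still solve a small linear program. Our results concern approximate values and allow auxiliary variables. Tikka, Hyttinen and Karvanen (2019) and Dörfler et al. (2024) prove hardness of identification when the causal graph is part of the input, whereas our model is fixed. Moment bounds and complete positivity are known to be NP-hard (Bertsimas and Popescu, 2005; Dickinson and Gijben, 2014). Here the moments are known to be feasible, the objective is always the ATE, and the gap is the whole identified set.

Our proofs borrow several ideas. The secret-sharing construction follows Ishai, Sahai and Wagner (2003) and Ishai et al. (2007), and the use of two interchangeable witnesses follows Feige, Lapidot and Shamir (1990). Testing two copies for uniformity and consistency appears in Blier and Tapp (2009). The unconditional bound uses a theorem of Lee, Raghavendra and Steurer (2015), which Harrow, Natarajan and Wu (2019) earlier applied to a continuous domain. The upper bound is a standard discretization, as in Diaconis and Freedman (1980) and Bomze and de Klerk (2002).

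Section 2 gives the setup. Section 3 explains the idea for cells of two units. Section 4 states the general results, and Section 5 treats confidence intervals. The construction and the proofs are in the appendix.

## 2 Setup

There are $m$ covariate cells of $k\ge2$ units each. For every unit we observe a treatment $D\in\{0,1\}$ and an outcome $Y=Y(D)$. The following is the model of Lee and Weidner with equal cell sizes.

**Assumption 1.**

(i) Within each cell, $(Y(0),Y(1))$ is independent of $D$.

(ii) $Y(0),Y(1)\in[0,1]$.

(iii) Given the covariates, units are independent, and units in the same cell are identically distributed.

The *type* of a cell is $t=(p,\nu_0,\nu_1)$, where $p\in[0,1]$ is its propensity score and $\nu_d$ is the law of $Y(d)$. Write $\pi_t$ for the law of $(D,Y)$, $\mathbb E_t$ for expectation under $\pi_t^{\otimes k}$, and $\tau(t)=\int y\,d\nu_1-\int y\,d\nu_0$.

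A *population* $G$ is a distribution over types. Its observed law, its ATE and its identified set are
$$
P_G=\int\pi_t^{\otimes k}\,dG(t),\qquad \theta(G)=\int\tau\,dG,\qquad \Theta(G)=\{\theta(G'):P_{G'}=P_G\}.
$$
The set $\Theta(G)$ is an interval, because populations can be mixed.

A type is *on the grid* $\mathcal Y_J=\{0,1/J,\dots,1\}$ if $\nu_0$ and $\nu_1$ are supported there. If $G$ consists of such types, only such types are needed to compute $\Theta(G)$. Indeed, a potential outcome that is never observed can be replaced by a binary one with the same mean.

### 2.1 Bound functions

**Definition 1.** A pair $(L,U)$ of functions on $(\{0,1\}\times\mathcal Y_J)^k$ is *valid* if $\mathbb E_tL\le\tau(t)\le\mathbb E_tU$ for every type on the grid. Its *magnitude* is the maximum of $|L|$ and $|U|$. Its *width* at $G$ is $\int(U-L)\,dP_G$. It is an *own-outcome pair* if it depends only on $(Y_1,D_1,\dots,D_k)$.

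The expectations of a valid pair bracket $\Theta(G)$. Its magnitude controls sampling error, since averages over $m$ cells have standard deviation at most $C/\sqrt m$ when the magnitude is $C$. The bounds of Lee and Weidner are own-outcome pairs, averaged over the units in a cell. Their asymptotic theory keeps the magnitude bounded.

### 2.2 Families of bounds and neighboring populations

An intersection bound selects the best members of a family of valid pairs. The family is fixed in advance, and the selection may depend on the population.

**Definition 2.** A family of pairs has *size* at most $s$ if it is an affine image of a set $\{v:X_0+\sum_iv_iX_i\succeq0\}$, where the $X_i$ are symmetric matrices of order $s$.

A family described by $s$ linear inequalities, with any number of auxiliary variables, has size at most $s$.

**Definition 3.** $G'$ is an *$\varepsilon$-neighbor* of $G$ if $|\theta(G')-\theta(G)|\le\varepsilon$ and the Wasserstein distance between $P_{G'}$ and $P_G$, for the maximum norm on $\mathbb R^{2k}$, is at most $\varepsilon$.

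## 3 Main idea for cells of two units

Let $k=2$. Suppose that half of the cells have $p=1/4$, the other half have $p=3/4$, and all outcomes equal a small rational $y_0>0$. The second-order bound functions of Lee and Weidner are
$$
B_{d,a}=a+\frac{2p_*-1\{D_2=d\}}{p_*^2}\,1\{D_1=d\}\,(Y_1-a),
$$
where $p_*$ is a reference probability of receiving treatment $d$. The best choice for each arm is $p_*=5/8$, which gives $\mathbb EB_{d,a}=a+\frac45(y_0-a)$. The pair $(B_{1,0}-B_{0,1},\,B_{1,1}-B_{0,0})$ therefore yields the interval
$$[-1/5,\ 1/5].\tag{1}$$

This interval is almost sharp. Let $G_+$ have $p=0$ and $Y(1)=1$ in one fifth of its cells, and $p=5/8$ in the rest. Let $G_-$ have $p=1$ and $Y(0)=1$ in one fifth of its cells, and $p=3/8$ in the rest. All other outcomes equal $y_0$. All three populations have $\mathbb Ep=1/2$ and $\mathbb Ep^2=5/16$, so their observed laws agree. Yet $\theta(G_\pm)=\pm(1-y_0)/5$.

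Now change the original outcomes to $y_0\pm4p\xi$, with a fair sign and a tiny $\xi>0$. The interval (1) is unchanged, but $g(Y)=|Y-y_0|/(4\xi)$ now reports the propensity score. The data satisfy
$$
\mathbb E\big[(D_1-g(Y_1))(D_2-g(Y_2))\big]=0,\qquad
\mathbb E\big[1\{D_1=D_2\}(Y_1-y_0)(Y_2-y_0)\big]=0 .
$$
Under Assumption 1(iii), both expectations are averages of squares. In any population with this observed law, the first forces $p\in[1/4,3/4]$. The second then forces both mean outcomes to equal $y_0$. The identified set has collapsed to $\{0\}$.

Here the collapse is easy to verify. To make it hard, we let the last digits of the outcomes carry pieces of a proof of the following statement:

> Either this cell is of one of the original types, or the Boolean formula $\phi$ is satisfiable.

Each unit displays one random piece, and any inconsistency between pieces would appear in the law of a pair. If $\phi$ is unsatisfiable, every cell must be of an original type, and the ATE is point-identified. If $\phi$ is satisfiable, the cells of $G_\pm$ can carry proofs too. We arrange that two pieces do not reveal which half of the statement is being proved. Ruling out $G_\pm$ then amounts to refuting $\phi$.

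**Remark 1.** Own-outcome pairs need not be linear in the outcome. Replacing $p_*$ in $B_{1,1}$ by a function $p_*(Y_1)\in[\frac14,\frac34]$ gives a valid upper bound on $\mathbb EY(1)$, and this bound is undominated. To see why, let both potential outcomes be constant, with $Y(1)=y$. The expectation of a dominating bound exceeds $y$ by a quadratic in $p$ that lies between $0$ and $(1-y)(1-p/p_*(y))^2$, and validity makes it at least $1-y$ at $p=0$. It must equal that upper limit, and mixing over outcomes gives equality in general. Theorem 1 of Lee and Weidner thus needs a further restriction, such as linearity in $Y_1$. We do not use that theorem.

## 4 Generalization to every cell size and population

Fix $k\ge2$, a tolerance $\varepsilon\in(0,1]$ and a population $G$. Let $\theta_-\le\theta_+$ be the endpoints of $\Theta(G)$. The lower bounds have content when $\varepsilon$ is small relative to $\theta_+-\theta_-$. Constants may depend on $(k,\varepsilon,G)$. Every neighbor that we construct has propensity scores in $[\eta,1-\eta]$, for a constant $\eta>0$.

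### 4.1 The size of the best family of bounds

**Proposition 1.** *Let $C\ge1$ and $Q=\lceil4k^2C/\varepsilon\rceil$.*

*(i) There is a polytope of valid pairs of magnitude at most $C+\varepsilon$ that contains $(L-\varepsilon,U+\varepsilon)$ for every valid pair $(L,U)$ of magnitude at most $C$. It is defined by at most $2(Q+1)(J+1)^{2Q}+4(2J+2)^k$ explicit inequalities.*

*(ii) For own-outcome pairs, $2(Q+1)(J+1)^2+2^{k+2}(J+1)$ inequalities suffice.*

The size is linear in $C$ when only treatments are pooled. When outcomes are pooled, $C$ moves into the exponent. Our main result shows that this cannot be avoided.

**Theorem 1.** *There are constants $c>0$, $C_0$ and $J_0$ with the following property. Fix $C'\ge C\ge C_0$, and let $J$ be a multiple of $J_0$ that is sufficiently large given $C$ and $C'$. For every family $\mathcal F$ of valid pairs of size at most $J^{cC}$, there is an $\varepsilon$-neighbor $G'$ of $G$ on $\mathcal Y_J$ such that:*

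*(i) $\Theta(G')$ is a single point, and some valid pair of magnitude at most $C$ has width at most $\varepsilon$ at $G'$;*

*(ii) every pair in $\mathcal F$ of magnitude at most $C'$ has width at least $\theta_+-\theta_--\varepsilon$ at $G'$.*

The polytope of Proposition 1(i) attains width at most $3\varepsilon$ on all these populations. The size needed is therefore $J^{\Theta(C)}$ whenever $\theta_+-\theta_->4\varepsilon$.

### 4.2 Arbitrary algorithms

A *bounding algorithm* receives the exact table of rational probabilities $P_{G'}$ of a population on a grid, and returns an interval containing $\Theta(G')$. It need not use bound functions. We say that it *fails* at $G'$ if $\Theta(G')$ is a point but the output contains $[\theta_-+\varepsilon,\theta_+-\varepsilon]$.

Let $|\phi|$ be the number of clauses of a 3-CNF formula $\phi$. The exponential time hypothesis (ETH) says that, for some $\delta_1>0$, satisfiability cannot be decided in time $O(2^{\delta_1|\phi|})$ (Impagliazzo, Paturi and Zane, 2001). Gap-ETH says that, for some $\gamma_1>0$, the same is true of distinguishing satisfiable formulas from those in which every assignment violates at least $\gamma_1|\phi|$ clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

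**Theorem 2.**

*(i) For every $\phi$ there is an $\varepsilon$-neighbor $G_\phi$ of $G$ on a grid with $J\asymp|\phi|$, whose table is computable from $\phi$ in polynomial time. If $\phi$ is unsatisfiable, $\Theta(G_\phi)$ is a point. If $\phi$ is satisfiable, $\Theta(G_\phi)\supseteq[\theta_-+\varepsilon,\theta_+-\varepsilon]$.*

*(ii) Unless P = NP, every polynomial-time bounding algorithm fails at infinitely many $G_\phi$. Under ETH, this remains true if its running time is multiplied by $2^{o(J)}$.*

*(iii) Under Gap-ETH there are $c>0$ and $C_0$ such that the following holds for each $C\ge C_0$. Every bounding algorithm that runs in time $O(s^{cC})$ on tables of length $s$ fails at infinitely many $\varepsilon$-neighbors of $G$ at which some valid pair of magnitude at most $C$ has width at most $\varepsilon$.*

Starting from a population at which limited pooling is sharp shows that it cannot be uniformly improved at low cost.

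**Corollary 1.**

*(i) For $k=2$, Theorems 1 and 2 hold with $\theta_\pm=\pm1/5$ and with the neighbors replaced by populations of the following kind. Every cell has $p\in\{1/4,3/4\}$ and $\tau=0$, and the second-order bounds of Section 3 are within $\varepsilon$ of $\pm1/5$.*

*(ii) For $k\ge3$, let $G$ have propensity scores in $\{0,p_*,1\}$, where $p_*\in(0,1)$, and arbitrary outcomes. At every $\varepsilon$-neighbor of $G$, the third-order bounds of Lee and Weidner with reference score $p_*$ are within $O(\varepsilon)$ of $\theta_\pm$. The implied constant depends only on $p_*$.*

**Remark 2.** These are worst-case statements as $J$ grows. They imply no difficulty for binary outcomes, and they do not say that pooling outcomes is useless in a given application. They do show that the difficulty cannot be removed by restricting attention to a neighborhood of a partially identified population.

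## 5 Confidence intervals

Fix $\alpha\in(0,1/2)$ and an integer $a\ge k+8$, and let $m=J^a$. A confidence interval is *honest* if it covers $m^{-1}\sum_{x=1}^m\tau(t_x)$ with probability at least $1-\alpha-o(1)$ as $J\to\infty$, uniformly over lists of types $t_1,\dots,t_m$ on $\mathcal Y_J$. As in Lee and Weidner, coverage is conditional on the covariates. We evaluate length when the types are drawn independently from $G_\phi$.

**Theorem 3.**

*(i) There is an honest confidence interval with expected length $O(1/J)$ under $G_\phi$, uniformly over unsatisfiable $\phi$.*

*(ii) Unless NP ⊆ BPP, the following holds for every honest confidence interval computable in randomized polynomial time. For infinitely many unsatisfiable $\phi$, it contains $[\theta_-+\varepsilon,\theta_+-\varepsilon]$ with probability at least $1-2\alpha-\varepsilon$ under $G_\phi$.*

Since $a$ can be arbitrarily large, no polynomial sample size closes the gap. The theorem also applies to the populations of Corollary 1.

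# Appendix

## A The construction

Write $[n]=\{1,\dots,n\}$.

**Bases.** A *base* consists of a set $\mathcal Z=\{0,1\}\times\mathcal Y^0$, with $\mathcal Y^0\subset(0,1)$ finite and rational, and three finitely supported populations $G_0,G_-,G_+$ with the same observed law. We require that:

- each of their types $u$ has $\pi_u$ supported on $\mathcal Z$;
- all weights, all $\pi_u$ and all $\tau(u)$ are rational;
- the types of $G_0$, written $u_\ell$ for $\ell\in\mathbb Z_T$, have $0<p<1$.

**Lemma 1.** *There is a base in which $G_0$ is an $\varepsilon/3$-neighbor of $G$ and $|\theta(G_\pm)-\theta_\pm|\le\varepsilon/3$.*

Fix such a base. Put $r=2k+1$, and let $R\ge r^2+r$ be a common denominator of all the $\pi_u$. An *arrangement* of $u$ is a vector $z\in\mathcal Z^R$ with empirical distribution $\pi_u$.

Divide the clauses of $\phi$ into $N$ blocks of at most $b$ clauses each. For $\gamma\in(0,1]$, call $\phi$ *$\gamma$-unsatisfiable* if every assignment violates a clause in at least $\gamma N$ blocks.

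**Equations.** An *input* consists of binary codes for $z_1,\dots,z_R\in\mathcal Z$ and $\ell_1,\dots,\ell_k\in\mathbb Z_T$, a bit $f$, and an assignment $x$. Unused code words are decoded arbitrarily. Consider the following conditions:

(a) $f=1$, or $z$ is an arrangement of $u_{\ell_1+\dots+\ell_k}$;

(b) for each clause, $f=0$ or $x$ satisfies the clause.

Fix a circuit of AND and NOT gates for (a), and one for each clause in (b). Let $w$ be the vector of input bits and gate values. Correct evaluation of a gate, and the requirement that an output equal one, are equations of the form
$$\beta_e(w,w)=c_e\quad\text{over }\mathbb F_2,$$
with $\beta_e$ bilinear. Let $E_j$ contain the equations for (a) and for the clauses in block $j$. Let $V_j$ contain their variables, including $f$ and the codes of all $z_i$ and $\ell_i$. Both sets have $O(b)$ elements.

**Transcripts.** Given an input, evaluate the gates to obtain $w$. Draw uniform binary vectors $w^1,\dots,w^{r-1}$, and choose $w^r$ so that these $r$ *shares* sum to $w$.

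For each $j$ and $e\in E_j$, draw $A^1_{je},\dots,A^{r-1}_{je}$ independently and uniformly among the $r\times r$ matrices over $\mathbb F_2$ whose entries sum to $c_e$. Define the last *layer* $A^r_{je}$ by
$$\sum_{l=1}^rA^l_{je}(a,a')=\beta_e(w^a,w^{a'})\qquad\text{for all }a,a'\in[r].\tag{2}$$
If $w$ satisfies $e$, the entries of $A^r_{je}$ also sum to $c_e$, because $r$ is odd. The *transcript* $\omega\in\{0,1\}^M$ lists all shares and layers.

**Slots.** A *slot* $s=(j,i)\in[N]\times[R]$ consists of a block $j$ and a *role* $i$. Identify $r^2$ of the roles with the pairs $(a,a')$, and $r$ others with the layers $l$. The slot displays a set $I_s\subset[M]$ of transcript positions and may have a *check*:

- Every slot displays all shares of the code of $z_i$, and of $\ell_i$ if $i\le k$.
- If its role is $(a,a')$, it also displays $w^a$ and $w^{a'}$ on $V_j$, and $A^l_{je}(a,a')$ for all $l$ and $e\in E_j$. Its check is that these bits satisfy (2).
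- If its role is $l$, it also displays $A^l_{je}$ for all $e\in E_j$. Its check is that the entries of each sum to $c_e$.

Thus $|I_s|=O(b)$. If a string passes all the checks of block $j$, summing (2) over $(a,a')$ shows that the sum of its shares solves $E_j$.

**Three experiments.** Each experiment draws a base type $u$, a uniform arrangement $z$ of $u$, a label $\ell$, and $\ell_1,\dots,\ell_k$ uniformly subject to having sum $\ell$. It then generates a transcript.

- In experiment $0$, $u=u_\ell$ has law $G_0$, $f=0$ and $x=0$.
- In experiments $\pm$, $u$ has law $G_\pm$, $f=1$ and $x$ is a given assignment. The label $\ell$ is drawn from its conditional law given $(z_1,\dots,z_k)$ in experiment $0$.

**Lemma 2.** *The experiments are well defined. Take any $k$ slots, with set of roles $\mathcal I$ and set of displayed positions $I$. If $x$ satisfies the clauses in their blocks, then $(z_{\mathcal I},\omega_I)$ has the same law in all three experiments.*

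**Outcomes.** Fix $n\ge2$. A *key* $\kappa\in\{0,1\}^n$ turns a vector of *pointers* $S\in[n]^M$ into the string $\kappa_S=(\kappa_{S_1},\dots,\kappa_{S_M})$. A *symbol* is a triple consisting of a slot $s$, a point $(d,y)\in\mathcal Z$ and an element of $[n]^{I_s}$. Number the symbols $1,\dots,\Sigma$.

Let $J_0$ be a common denominator of $\mathcal Y^0$ such that $1/J_0$ is less than $\varepsilon/3$ and less than half of every gap in $\mathcal Y^0\cup\{0,1\}$. Let $J\ge J_0\Sigma$ be a multiple of $J_0$. Symbol number $v$ is *emitted* as
$$(D,Y)=(d,\ y\pm v/J),$$
with a fair sign. An emission determines its symbol.

For a base type $u$, an arrangement $z$ of $u$ and $S\in[n]^M$, define a type $t(u,z,S)$ on $\mathcal Y_J$ as follows. Each unit chooses a uniform slot $s=(j,i)$ and emits $(s,z_i,S_{I_s})$. If an arm has probability zero, its outcome is binary with the same mean as under $u$.

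Deleting the perturbation $\pm v/J$ recovers $\pi_u$. The perturbation has conditional mean zero, so the propensity score and both mean outcomes are those of $u$. In particular,
$$\tau(t(u,z,S))=\tau(u).\tag{3}$$
Call this type *genuine* for $\kappa$ if $(u,z,\kappa_S)$ is a possible value of $(u,z,\omega)$ in experiment $0$. Genuine types have $p\in[1/R,1-1/R]$.

**Lemma 3.** *Let $\phi$ be $\gamma$-unsatisfiable and put $c_1=32R^{2k+2}$. For every key and every $K\ge1$, there is a valid pair of magnitude at most $c_1KN/\gamma$ with $\mathbb E_t(U-L)\le c_1/K$ at all genuine types. Consequently, every population of genuine types has a point-identified ATE.*

## B Proofs for Section 4

### B.1 Proofs of the main results

**Proof of Proposition 1.** Let $\mathcal T$ be the set of types for which $Qp$ is an integer and each $\nu_d$ is an average of $Q$ point masses on $\mathcal Y_J$. Take the polytope of pairs of magnitude at most $C+\varepsilon$ such that
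$$\mathbb E_tL+\varepsilon\le\tau(t)\le\mathbb E_tU-\varepsilon\qquad\text{for all }t\in\mathcal T.$$
The inclusion and the count in (i) are immediate, so it remains to prove validity.

Given a type $t$, draw independent samples of size $Q$ from Bernoulli$(p)$, $\nu_0$ and $\nu_1$. Their empirical laws form a type $\hat t\in\mathcal T$ with $\mathbb E\tau(\hat t)=\tau(t)$. Generate a cell from $\hat t$ by giving each unit one uniform index for its treatment and another for its outcome. With probability at least $1-k^2/Q$, no index of either kind is repeated. Given that event, the cell has law $\pi_t^{\otimes k}$. Hence
$$|\mathbb E\,\mathbb E_{\hat t}U-\mathbb E_tU|\le2(C+\varepsilon)k^2/Q\le\varepsilon,$$
and likewise for $L$. This proves validity.

For own-outcome pairs the constraints are affine in each $\nu_d$, so only point masses are needed. This gives (ii). ∎

For Theorem 1 we use two published results and one further lemma. A *pseudo-density of degree $\Lambda$* on a Boolean cube is a real function $\Delta$ such that, under the uniform law, $\mathbb E\Delta=1$ and $\mathbb E\Delta g^2\ge0$ for all polynomials $g$ of degree at most $\Lambda/2$. The *psd rank* of a matrix $H$ is the least order of positive semidefinite matrices with $H(i,j)=\operatorname{tr}(W_iX_j)$. Below, $S$ is uniform among increasing $M$-tuples in $[n]$, and $\kappa$ is an independent uniform key.

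**Fact 1** (Grigoriev, 2001; Schoenebeck, 2008). *There are $\gamma_0,\delta_0>0$ such that, for all large $N$, some 3-CNF formula with $N$ clauses has two properties. Every assignment violates at least $\gamma_0N$ clauses. There is also a pseudo-density $\widetilde\Delta$ of degree at least $\delta_0N$ on the assignments with $\mathbb E[\widetilde\Delta(x)\,1\{x\text{ violates the clause}\}]=0$ for each clause.*

**Fact 2** (Lee, Raghavendra and Steurer, 2015, Theorem 3.1). *Let $\Delta$ be a pseudo-density of degree $\Lambda\ge1$ on $\{0,1\}^M$, and let $\delta\in(0,1]$. There is $a_0>0$ such that the following holds for $n\ge2M$. If a matrix $H(S,\kappa)\in[0,1]$ satisfies $\operatorname{rk}_{\rm psd}(H)^2\le a_0\,(\mathbb EH)\,(n/\log n)^{\Lambda/2}$, then $\mathbb E[\Delta(\kappa_S)H(S,\kappa)]\ge-\delta$.*

The conclusion of Fact 2 is trivial when $\mathbb EH\le\delta/\max|\Delta|$. So, for fixed $\Delta$ and uniformly over nonnegative $H$ bounded by a given constant,
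$$\operatorname{rk}_{\rm psd}(H)\le n^{\Lambda/5}+1\quad\Longrightarrow\quad\mathbb E[\Delta(\kappa_S)H(S,\kappa)]\ge-o(1)\qquad(n\to\infty).\tag{4}$$

**Lemma 4.** *Fix $\Delta:\{0,1\}^M\to\mathbb R$ and $I\subseteq[M]$. Let $\Delta_I$ be the average of $\Delta$ over the coordinates outside $I$. Then $\mathbb E[\Delta(\kappa_S)-\Delta_I(\kappa_S)\mid\kappa,S_I]\to0$ in mean square as $n\to\infty$.*

**Proof of Theorem 1.** Put $K=c_1/\varepsilon$ and $N=\lfloor\gamma_0C/(c_1K)\rfloor$. Take the formula of Fact 1, with one clause per block, and put $\Lambda=2\lfloor\delta_0N/6\rfloor$. Choose $C_0$ so large that Fact 1 applies and $\delta_0N\ge6k$. By Lemma 3, statement (i) holds for every population of types that are genuine for one key.

Since $b=1$, we have $|I_s|\le c_2$ for a constant $c_2$ independent of $C$. Hence $\Sigma\le NR|\mathcal Z|n^{c_2}$. Put $n=\lfloor J^{1/(c_2+1)}\rfloor$, so that $J\ge J_0\Sigma$ for large $J$. Because $\Lambda$ is at least a constant multiple of $C$, there is a constant $c>0$ with $J^{cC}\le n^{\Lambda/5}$ for large $J$. All limits below are as $J\to\infty$, with $C$, $C'$ and hence $M$ fixed. They are uniform in $\mathcal F$.

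*Step 1: the candidate populations.* Write $\Pr_0$ and $\Pr_{\pm,x}$ for probabilities in the experiments, and define
$$
\Delta^0_{uz}(\omega)=2^M\Pr\nolimits_0(\omega\mid u,z),\qquad
\Delta^\pm_{uz}(\omega)=2^M\,\mathbb E_x\big[\widetilde\Delta(x)\Pr\nolimits_{\pm,x}(\omega\mid u,z)\big].
$$
For each key, let $G_\kappa$ give the type $t(u,z,S)$ weight proportional to $\Pr_0(u,z)\Delta^0_{uz}(\kappa_S)/\binom nM$. Let $Z_\kappa\le2^M$ be the sum of these weights. When $Z_\kappa>0$, the population $G_\kappa$ consists of genuine types.

Apply Lemma 4 with $I=\emptyset$ to each of the finitely many $\Delta^0_{uz}$. Outside a set of keys of probability $o(1)$, we have $Z_\kappa=1+o(1)$, and the law of $u$ under $G_\kappa$ is within $o(1)$ of $G_0$ in total variation. Call these keys *typical*. For them, $G_\kappa$ is an $\varepsilon$-neighbor of $G$ once $J$ is large.

If $\mathcal F$ has no member of magnitude at most $C'$, we are done. Otherwise choose such a member $(L_\kappa,U_\kappa)$ whose width at $G_\kappa$ is within $1/n$ of the infimum over such members. Choose any such member if $Z_\kappa=0$. For functions $F_\kappa$ bounded by $C'$ and $\bullet\in\{0,+,-\}$, put
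$$
\Phi^\bullet(F)=\sum_{u,z}\Pr\nolimits_\bullet(u,z)\ \mathbb E_{\kappa,S}\big[\Delta^\bullet_{uz}(\kappa_S)\ \mathbb E_{t(u,z,S)}F_\kappa\big].
$$

*Step 2: consequences of small size.* Fix all the random choices in experiment $\pm$. Each transcript bit is then a function of at most three coordinates of $x$. A polynomial of degree $\Lambda/2$ in $\omega$ thus has degree at most $3\Lambda/2\le\delta_0N/2$ in $x$. Averaging over the random choices shows that $\Delta^\pm_{uz}$ is a pseudo-density of degree $\Lambda$.

Fix $(u,z)$. By validity and (3),
$$H(S,\kappa)=\mathbb E_{t(u,z,S)}U_\kappa-\tau(u)$$
lies in $[0,C'+1]$. We bound its psd rank by the usual duality argument (Gouveia, Parrilo and Thomas, 2013).

For each $S$, the quantity $\mathbb E_{t(u,z,S)}U-\tau(u)$ is an affine function of the vector $v$ in Definition 2, and it is nonnegative on the feasible set. It is therefore constant along directions that leave $X=X_0+\sum v_iX_i$ unchanged, so it is an affine function of $X$. Restrict to the smallest face of the semidefinite cone that contains all feasible $X$, so that Slater's condition holds. Duality then expresses the function, on the feasible set, as $\operatorname{tr}(W_SX)+w_S$ with $W_S\succeq0$ and $w_S\ge0$.

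Thus $H$ has psd rank at most $J^{cC}+1$. Applying (4), and arguing in the same way for $L_\kappa$, gives
$$\Phi^+(U)\ge\theta(G_+)-o(1),\qquad\Phi^-(L)\le\theta(G_-)+o(1).\tag{5}$$

*Step 3: changing the experiment.* The quantity $\mathbb E_{t(u,z,S)}F_\kappa$ is an average over $k$-tuples of slots. Fix a tuple, with roles $\mathcal I$ and positions $I$. Its term is a function of $(\kappa,z_{\mathcal I},S_I)$ bounded by $C'$. By Lemma 4, we may replace $\Delta^\bullet_{uz}$ by $(\Delta^\bullet_{uz})_I$ in this term, with error $o(1)$. After that replacement, the term depends on the experiment only through the law of $(z_{\mathcal I},\omega_I)$. In experiments $\pm$, this law is averaged over $x$ with weight $\widetilde\Delta$.

The law depends on $x$ only through the at most $3k$ variables in the clauses of these slots. The indicator of an assignment to these variables equals its own square, and $\delta_0N\ge6k$. So the marginal of $\widetilde\Delta$ on them is a probability density. By Fact 1, it is supported on assignments that satisfy these clauses. Lemma 2 now gives
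$$\Phi^\pm(F)=\Phi^0(F)+o(1).\tag{6}$$

*Step 4: choosing a key.* By (5) and (6),
$$
\mathbb E_\kappa\Big[Z_\kappa\int(U_\kappa-L_\kappa)\,dP_{G_\kappa}\Big]=\Phi^0(U)-\Phi^0(L)\ge\theta_+-\theta_--2\varepsilon/3-o(1),
$$
where terms with $Z_\kappa=0$ are zero. Atypical keys contribute $o(1)$. For some typical key, the chosen pair therefore has width at least $\theta_+-\theta_--2\varepsilon/3-o(1)$. Since this width is within $1/n$ of the infimum, $G'=G_\kappa$ satisfies (ii) for large $J$. ∎

**Proof of Theorem 2.** Take $n=2$ and $\kappa=(0,1)$, so that $\kappa_S=\omega$ determines $S$. Put $J=J_0\Sigma$. Let $G_\phi$ be the law of $t(u,z,S)$ in experiment $0$. It consists of genuine types and is an $\varepsilon$-neighbor of $G$.

For a constant $c_3$, we have $N\le J\le2^{c_3b}N$. The symbols in any $k$ slots depend on $(u,z,\ell_1,\dots,\ell_k)$ and on $O(b)$ random bits. By enumeration, the exact table can be written down in time $O((2^bN)^{c_3})$, after enlarging $c_3$.

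If $x$ satisfies $\phi$, experiments $\pm$ define populations $G_\phi^\pm$ in the same way. By Lemma 2, they have the same observed law as $G_\phi$. By (3), their ATEs are $\theta(G_\pm)$.

*Part (i).* Take $b=1$ and $N=|\phi|$. The satisfiable case has just been proved. An unsatisfiable formula is $1/N$-unsatisfiable, so Lemma 3 applies.

*Part (ii).* Run the algorithm on the table of $G_\phi$, and test whether its output contains the two rational numbers $\theta(G_\pm)$. Every satisfiable formula passes. If the unsatisfiable formulas that pass had bounded length, this test would decide satisfiability. It would do so in polynomial time in the first case, and in time $2^{o(|\phi|)}$ in the second. The algorithm fails at every unsatisfiable formula that passes.

*Part (iii).* Put $K=c_1/\varepsilon$, $N=\lfloor\gamma_1C/(2c_1K)\rfloor$ and $b=\lceil|\phi|/N\rceil$. For $|\phi|\ge N$ we have $b\le2|\phi|/N$. If every assignment violates at least $\gamma_1|\phi|$ clauses, then $\phi$ is $\gamma_1/2$-unsatisfiable. Lemma 3 then gives point identification, and a pair of magnitude at most $C$ and width at most $\varepsilon$.

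The test in part (ii) now takes time $O(2^{2c_3(1+cC)|\phi|/N})$. This is $O(2^{\delta_1|\phi|})$ if $c$ is small and $C_0$ is large. By Gap-ETH, arbitrarily long formulas of this kind must pass the test. ∎

**Proof of Corollary 1.** For (i), use the three populations at the start of Section 3 as the base, with $y_0\le\varepsilon$, in place of Lemma 1. Every genuine type has $p\in\{1/4,3/4\}$ and both mean outcomes equal to $y_0$. The share of cells with $p=1/4$ is $1/2$ in Theorem 2 and $1/2+o(1)$ in Theorem 1. The claim follows from the calculation of (1).

For (ii), consider an arm with probability $p$, reference probability $p_*$ and mean outcome $\mu$. The third-order bound with endpoint $a\in\{0,1\}$ has expectation
$$a+\big\{1-(1-p)(1-p/p_*)^2\big\}(\mu-a).$$
This equals $\mu$ for $p\in\{p_*,1\}$ and $a$ for $p=0$. At $G$, the bounds therefore only replace never-observed outcomes by $0$ or $1$, so they equal $\theta_\pm$. The bound functions are Lipschitz with a constant depending only on $p_*$, which gives the claim for neighbors. ∎

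### B.2 Proofs of the lemmas

**Proof of Lemma 1.** Take $G$ and two populations with the same observed law whose ATEs are close to $\theta_\pm$. Round all outcomes, by a common map, to a fine finite rational set $\mathcal Y^0\subset(0,1)$. The observed laws remain equal.

Types now range over a compact finite-dimensional set on which $\pi_t^{\otimes k}$ and $\tau$ are continuous. Rational types with $0<p<1$ are dense in this set. Choose such types $t_1,\dots,t_h$ whose laws $\pi_{t_i}^{\otimes k}$ form a basis for the span of all the $\pi_t^{\otimes k}$.

Approximate the three populations by finite rational mixtures $G'_0,G'_\pm$ of rational types with $0<p<1$, and write
$$P_{G'_\bullet}-P_{G'_0}=\sum_{i=1}^hc_{\bullet i}\,\pi_{t_i}^{\otimes k}.$$
The coefficients are rational, sum to zero, and tend to zero as the approximation improves. For a small rational $\zeta>0$, set
$$G_\bullet=(1-\zeta)G'_\bullet+\sum_{i=1}^h\big\{\zeta/h-(1-\zeta)c_{\bullet i}\big\}\,\delta_{t_i}.$$
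For a sufficiently good approximation, these are probability measures with a common observed law. Each step changes the observed laws and ATEs by arbitrarily little. ∎

**Proof of Lemma 2.** Given $u$, any set of at most $k$ entries of $z$ is a sample without replacement from an urn of size $R$. Its probabilities are polynomials of degree at most $k$ in $\pi_u$. Their averages are determined by the common observed law of the base. So $z_{\mathcal I}$ has the same law in all experiments, and the conditional law of $\ell$ is well defined.

Next, the $z_i$ and $\ell_i$ displayed by the roles in $\mathcal I$ have the same joint law in all experiments. If $\mathcal I=[k]$, this holds by the choice of $\ell$. Otherwise some $\ell_i$ is missing, and those displayed are uniform and independent of $z$.

The pair roles among the $k$ slots use at most $2k$ share indices. Hence some index $a_0$ is unused. Likewise, some layer $l_0$ is not the role of any of the slots. In every experiment, $w$ solves the equations of the relevant blocks. Given $w$, the shares other than $w^{a_0}$ and the layers of these blocks other than $l_0$ are therefore independent and uniform, subject only to the prescribed entry sums. Their joint law does not depend on $w$.

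Every displayed bit is a fixed function of these variables and of the displayed $z_i$ and $\ell_i$. A displayed bit of $w^{a_0}$ belongs to one of the displayed codes and is found by subtraction. A displayed entry of layer $l_0$ is found from (2), where $a,a'\ne a_0$. ∎

**Proof of Lemma 3.** *Step 1: the bound functions.* An emission of a symbol has a slot $s=(j,i)$, a rounded outcome $\widetilde Y=y$, and, through the key, bits on $I_s$. Summing the shares among these bits gives a decoded value of $z_i$. If $i\le k$, it also gives a decoded value $\lambda$ of $\ell_i$.

Call an observation *legal* if it is an emission, its decoded $z_i$ equals $(D,\widetilde Y)$, and its bits pass the check of its slot. Give an observation that is not an emission the slot $(1,1)$ and $\widetilde Y=Y$. Put $\lambda=0$ wherever it is undefined. Two observations *conflict* if either is illegal or they assign different bits to a common position.

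Define
$$h=R^k\,1\{\text{unit }i\text{ has role }i\text{ for all }i\le k\}\ \tau(u_{\lambda_1+\dots+\lambda_k}),$$
and, using units 1 and 2,
$$
\Pi=\gamma^{-1}\big(NR\,1\{\text{same slot}\}-1+N\,1\{\text{conflict}\}\big)+1\{D_1=D_2\}(Y_1-\widetilde Y_1)(Y_2-\widetilde Y_2).
$$

For an arbitrary type $t$, let $q_s$ be the probability of slot $s$ and let $\psi$ be the probability of a conflict. Put
$$\chi^2=NR\sum_s\Big(q_s-\frac1{NR}\Big)^2,\qquad \xi_d=\mathbb E_t\big[1\{D=d\}(Y-\widetilde Y)\big].$$
Independence within the cell gives
$$\rho^2:=\mathbb E_t\Pi=\gamma^{-1}(\chi^2+N\psi)+\xi_0^2+\xi_1^2 .$$
At a genuine type, $\rho=0$ and $\mathbb E_th=\tau(t)$. We claim that, for every type,
$$|\tau(t)-\mathbb E_th|\le8R^{k+1}\rho.\tag{7}$$
Since $8R^{k+1}\rho\le K\rho^2+16R^{2k+2}/K$, the two functions
$$h\mp\big(K\Pi+16R^{2k+2}/K\big)$$
then form a valid pair with the stated magnitude and width. Letting $K\to\infty$ gives point identification.

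It remains to prove (7). Its left side is at most $1+R^k$, so we may assume $\rho<1/(4R)$.

*Step 2: extracting an arrangement.* Call a slot *light* if $q_s<1/(2NR)$. Each light slot contributes at least $1/(4NR)$ to $\chi^2$, so there are at most $4RN\gamma\rho^2$ of them. For every other slot, independently draw a representative observation from $\pi_t$ conditional on that slot.

The expected number of ordered conflicting pairs of distinct representatives is at most $(2NR)^2\psi\le4R^2N\gamma\rho^2$. The probability that a fresh observation conflicts with some representative has expectation at most $2NR\psi\le2R\rho^2$. By Markov's inequality, we can fix representatives for which these two quantities are at most $12R^2N\gamma\rho^2$ and $6R\rho^2$.

Call a block *good* if it has no light slot and none of its representatives conflicts with any other representative. At most $16R^2\rho^2\gamma N<\gamma N$ blocks are not good, so a good block exists. The representatives of good blocks are legal and agree on common positions. Their shares therefore define a single $w$ that solves $E_j$ for every good block $j$.

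If this $w$ had $f=1$, its assignment, extended arbitrarily, would violate clauses in fewer than $\gamma N$ blocks. This is impossible. So $f=0$, and the decoded $z$ is an arrangement of $u_\ell$, where $\ell=\ell_1+\dots+\ell_k$.

*Step 3: comparison with $u_\ell$.* A fresh observation with role $i$ that conflicts with no representative has $(D,\widetilde Y)=z_i$ and $\lambda=\ell_i$. Here we set $\ell_i=0$ for $i>k$. The law of the role is within $\chi/2\le\rho/2$ of uniform in total variation. Hence the law of $(\text{role},(D,\widetilde Y),\lambda)$ is within
$$\rho/2+6R\rho^2\le2\rho$$
of the law of $(i,z_i,\ell_i)$ with $i$ uniform. It follows that $|\mathbb E_th-\tau(u_\ell)|\le4kR^k\rho$.

Each arm has probability at least $1/R$ under $u_\ell$, and so at least $1/(2R)$ under $t$. If $\mu_d$ is the mean outcome of arm $d$ under $u_\ell$, then
$$\big|\mathbb E_t[1\{D=d\}(Y-\mu_d)]\big|\le|\xi_d|+2\rho\le3\rho.$$
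Thus $|\tau(t)-\tau(u_\ell)|\le12R\rho$. Since $4kR^k+12R\le8R^{k+1}$, (7) follows. ∎

**Proof of Lemma 4.** The function $\Delta-\Delta_I$ is a finite linear combination of characters $\chi_A(\omega)=(-1)^{\sum_{i\in A}\omega_i}$ with $A\not\subseteq I$. Fix such an $A$ and $i\in A\setminus I$. Let $S'$ be a conditionally independent copy of $S$ given $S_I$. Averaging over $\kappa$, and using that both tuples are increasing, gives
$$\mathbb E\big[\mathbb E[\chi_A(\kappa_S)\mid\kappa,S_I]^2\big]=\Pr(S_A=S'_A)\le\Pr(S_i=S'_i).$$
Given $S'$ and the other coordinates of $S$, the coordinate $S_i$ is uniform on its admissible values. The last probability is therefore at most the expected reciprocal of the number of these values. This expectation is at most $\binom n{M-1}/\binom nM$, which tends to zero. ∎

## C Proofs for Section 5

**Proof of Theorem 3.** *Part (i).* Let $\widehat P$ be the empirical law of the $m$ cells, and put $\delta=(2\alpha)^{-1}\sqrt{(2J+2)^k/m}=O(J^{-4})$. Report the closure of the interval
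$$\{\theta(G'):G'\text{ on }\mathcal Y_J,\ \mathrm{TV}(P_{G'},\widehat P)\le\delta\}.$$
If $G_m$ is the empirical distribution of the types, then $\mathbb E\widehat P=P_{G_m}$. Each entry of $\widehat P$ has variance at most its mean divided by $m$. The Cauchy–Schwarz inequality gives $\mathbb E\,\mathrm{TV}(\widehat P,P_{G_m})\le\alpha\delta$, and Markov's inequality gives coverage at least $1-\alpha$.

For unsatisfiable $\phi$, apply Lemma 3 with $\gamma=1/N$ and $K=N$. The resulting pair has magnitude at most $c_1N^3$ and width at most $c_1/N$ at $G_\phi$. By its validity, the reported interval has length at most
$$c_1/N+4c_1N^3\big\{\delta+\mathrm{TV}(\widehat P,P_{G_\phi})\big\}.$$
When the types are drawn from $G_\phi$, the last distance has expectation at most $\alpha\delta$, by the same calculation. Since $N\asymp J$, the expected length is $O(1/J)$.

*Part (ii).* Choose rationals $\vartheta_+\in(\theta_+-\varepsilon,\theta_+-2\varepsilon/3)$ and $\vartheta_-\in(\theta_-+2\varepsilon/3,\theta_-+\varepsilon)$. Let $\mathcal E$ be the event that the upper endpoint is at least $\vartheta_+$ and the lower endpoint is at most $\vartheta_-$.

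If $\phi$ is satisfiable, samples from $G_\phi$ and $G_\phi^\pm$ have the same law. By Chebyshev's inequality, the average effect in a sample from $G_\phi^\pm$ is within $\varepsilon/3$ of $\theta(G_\pm)$ with probability $1-o(1)$. Honesty under these two populations gives $\Pr(\mathcal E)\ge1-2\alpha-o(1)$.

Suppose that $\Pr(\mathcal E)<1-2\alpha-\varepsilon$ for all sufficiently long unsatisfiable formulas. From $\phi$ we can compute the table and simulate $m=J^a$ cells in polynomial time, with negligible rounding error. A constant number of repetitions estimates $\Pr(\mathcal E)$ well enough to decide satisfiability with bounded error. This would give NP ⊆ BPP. Finally, on $\mathcal E$ the interval contains $[\theta_-+\varepsilon,\theta_+-\varepsilon]$. ∎

## References

Bertsimas, D. and I. Popescu (2005). Optimal inequalities in probability theory: a convex optimization approach. *SIAM Journal on Optimization* 15.

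Blier, H. and A. Tapp (2009). All languages in NP have very short quantum proofs. *ICQNM*.

Bomze, I. and E. de Klerk (2002). Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization* 24.

Boushehrian, A., M. R. Badri, S. Akbari and N. Kiyavash (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

Chernozhukov, V., S. Lee and A. Rosen (2013). Intersection bounds: estimation and inference. *Econometrica* 81.

Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. *Annals of Probability* 8.

Dickinson, P. and L. Gijben (2014). On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications* 57.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

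Dörfler, J., B. van der Zander, M. Bläser and M. Liśkiewicz (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

Feige, U., D. Lapidot and A. Shamir (1990). Multiple non-interactive zero knowledge proofs based on a single random string. *FOCS*.

Gouveia, J., P. Parrilo and R. Thomas (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259.

Harrow, A., A. Natarajan and X. Wu (2019). Limitations of semidefinite programs for separable states and entangled games. *Communications in Mathematical Physics* 366.

Impagliazzo, R., R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Ishai, Y., E. Kushilevitz, R. Ostrovsky and A. Sahai (2007). Zero-knowledge from secure multiparty computation. *STOC*.

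Ishai, Y., A. Sahai and D. Wagner (2003). Private circuits: securing hardware against probing attacks. *CRYPTO*.

Lee, J. R., P. Raghavendra and D. Steurer (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*. Theorem numbering follows arXiv:1411.6317.

Lee, S. and M. Weidner (2026). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, version of May 2026.

Manski, C. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Manurangsi, P. and P. Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.

Tan, J. and V. Syrgkanis (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

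Tikka, S., A. Hyttinen and J. Karvanen (2019). Identifying causal effects via context-specific independence relations. *NeurIPS*.

Zeng, Z., S. Balakrishnan, Y. Han and E. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
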